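# Necessary and Sufficient Conditions for the Koopman Form of Nonlinear Systems with Inputs on Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Koopman form describes a nonlinear system with inputs by finitely many observables that obey a *linear parameter-varying* (LPV) equation with a constant state matrix. Iacob, Tóth and Schoukens derived such forms by assuming that the unforced dynamics leave a finite span of $C^1$ observables invariant. We replace this assumption by necessary and sufficient conditions on the dynamics. The state set is compact and forward invariant, the lifting is continuous and injective, and the input matrix is bounded.

A discrete-time system with a continuous, possibly noninvertible transition map has such a form if and only if two conditions hold. First, there is a continuous metric of finite box dimension in which the drift is nonexpansive, the effect of an input is at most proportional to its size, and the drift has a Lipschitz inverse after finitely many steps. Second, the steady-state motions have finitely many frequency groups, each finitely generated.

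For continuous-time systems with Lipschitz vector fields, we obtain an explicit criterion for Lipschitz liftings. In discrete time, we also treat affine state recovery with arbitrarily small error in place of injectivity. Nonexpansiveness and the input bound alone are then necessary and sufficient, and the lifted model retains their constants.

## 1 Introduction

Linear control methods can be applied to a nonlinear system if its dynamics become linear in suitable observables. Iacob, Tóth and Schoukens [1] showed how inputs enter such a description. Their main theorem concerns $x_{k+1}=F(x_k,u_k)$ on a compact convex set. It assumes a $C^1$ map $\Phi$ with $\Phi(F(x,0))=A\Phi(x)$, and concludes that
$$\Phi(F(x,u))=A\Phi(x)+\mathcal B(x,u),\qquad \mathcal B(x,0)=0. \tag{1}$$
Under further assumptions, $\mathcal B(x,u)=B(x,u)u$, which is an LPV model. The theorem does not say which systems have a suitable $\Phi$ from which the state can be recovered. Constructions are known for particular classes, such as block-oriented polynomial systems [2].

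In *continuous time* (CT), much is known for systems without inputs. Kvalheim and Arathoon [3] characterized the flows on compact spaces, and on basins of compact attractors, that embed into linear flows. Their continuous embeddings come with no bound on the effect of an input. Their criterion for smooth embeddings of basins includes the existence of a transverse linearization. Kvalheim and Sontag [4] linearized asymptotically stable equilibria without hyperbolicity, and left the extension to inputs open. Multiple limit sets can obstruct an embedding [5], and contraction metrics are related to stable Koopman models in [6].

In *discrete time* (DT), trajectories can merge, or approach each other faster than any exponential, so results for flows do not transfer. Janoš [7], building on work of Edelstein and de Groot, linearized maps with equicontinuous iterates on compact metric spaces. His target is an infinite-dimensional Hilbert space. Stable finite-dimensional models of smooth contracting maps are studied in [8].

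With inputs, existence conditions are available for other model classes. Input-state separable models correspond to common invariant subspaces [9]. Models with a constant input matrix and linear state recovery are characterized in [10], where one condition is that an autonomous subsystem has a finite-dimensional Koopman model. Bilinear embeddings are studied through Lie algebras in [11]. To our knowledge, the systems that admit the form of [1] have not been characterized.

This paper gives such a characterization on compact forward invariant sets. Its contributions are the following.

- **C1.** For CT systems with Lipschitz vector fields, a necessary and sufficient condition for an LPV form with an injective Lipschitz lifting and bounded $B$ (Theorem 1).
- **C2.** For DT systems with continuous $F$, necessary and sufficient conditions for (1) with an injective continuous lifting, and for its LPV version with bounded $B$. No convexity, differentiability or invertibility is assumed (Theorem 2, the main result).
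- **C3.** For the same DT systems, a necessary and sufficient condition for exact LPV dynamics with bounded $B$ and arbitrarily accurate affine state recovery (Theorem 3).

Section 2 introduces the common tools and proves C1. Sections 3 and 4 prove C2 and C3. Section 5 gives examples, including systems outside the scope of [1], and Section 6 concludes.

## 2 Embedding of continuous-time systems

We first treat the steady-state part of the unforced dynamics, in a notation that also serves DT. We then add the transient part and the inputs.

### 2.1 Koopman representation of autonomous systems

Throughout, $\mathbb X\subset\mathbb R^n$ is nonempty and compact, $\mathbb U\subseteq\mathbb R^{n_{\rm u}}$ contains $0$, and $|\cdot|$ is the Euclidean norm. The unforced evolution $f^t:\mathbb X\to\mathbb X$ is continuous in $(t,x)$, with $t\in[0,\infty)$ in CT and $t\in\{0,1,\dots\}$ in DT.

A *closed dictionary* is a continuous map $\Phi:\mathbb X\to\mathbb R^N$ such that
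$$\Phi\circ f^t=A_t\Phi,$$
where $A_t=e^{At}$ in CT and $A_t=A^t$ in DT.

The *steady-state set* $\Lambda=\bigcap_t f^t(\mathbb X)$ is nonempty and compact, and $f^t(\Lambda)=\Lambda$. Each neighbourhood of $\Lambda$ contains $f^t(\mathbb X)$ for large $t$.

All metrics $d$ on $\mathbb X$ are required to be continuous on $\mathbb X\times\mathbb X$, so they induce the usual topology. We write
$$\dim d=\limsup_{\varepsilon\downarrow0}\frac{\log N_d(\varepsilon)}{\log(1/\varepsilon)}$$
for the upper box dimension, where $N_d(\varepsilon)$ is the least number of $\varepsilon$-balls covering $\mathbb X$. If $d(x,y)\le|x-y|$, then $\dim d\le n$. Counting balls also gives the following fact.

> **(N)** If $m>2\dim d$, every $d$-Lipschitz image of a subset of $\mathbb X\times\mathbb X$ in $\mathbb R^m$ or $\mathbb C^m$ has Lebesgue measure zero.

Our first dynamical condition is:

> **(E)** The family $\{f^t\}$ is equicontinuous.

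It holds whenever all $f^t$ are nonexpansive in some metric. Under (E), the Fourier averages [12]
$$\Pi_\omega\phi=\lim_{T\to\infty}\frac1T\int_0^Te^{-i\omega t}\,\phi\circ f^t\,dt$$
converge uniformly for every continuous $\phi:\mathbb X\to\mathbb C$. In DT, the integral is a sum and $\omega$ is taken modulo $2\pi$. The operator $\Pi_\omega$ has norm at most one and projects onto the eigenfunctions $\phi\circ f^t=e^{i\omega t}\phi$ (Appendix B).

For $x\in\Lambda$, define the *frequency group*
$$\Gamma_x=\{\omega:\ \Pi_\omega\phi(x)\ne0\text{ for some continuous }\phi\}.$$
It is a group because products and conjugates of eigenfunctions are eigenfunctions. Our second condition is:

> **(F)** Only finitely many distinct groups $\Gamma_x$, $x\in\Lambda$, occur, and each is finitely generated.

For example, (F) holds if $\Lambda$ consists of equilibria. Under (F), fix a finite set $\Omega\subseteq\bigcup_x\Gamma_x$ that contains $0$ and generators of every $\Gamma_x$. Let $\nu$ be its cardinality.

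**Lemma 1.** *Let $\Phi$ be a closed dictionary, and put*
$$d_\Phi(x,y)=\sup_t|\Phi(f^t(x))-\Phi(f^t(y))|.$$
*Every $f^t$ is nonexpansive for the pseudometric $d_\Phi$, and for some $M$,*
$$|\Phi(x)-\Phi(y)|\le d_\Phi(x,y)\le M|\Phi(x)-\Phi(y)|. \tag{2}$$
*If $\Phi$ is injective, then (E) and (F) hold.*

**Lemma 2.** *Let $m>2\dim d$, and let $\mathcal V$ be a closed subspace of the Banach space of real or complex $d$-Lipschitz functions on $\mathbb X$. Some $\Psi\in\mathcal V^m$ separates every pair of points that $\mathcal V$ separates.*

**Lemma 3.** *Assume (E).*

1. *Some uniform limit $P$ of maps $f^t$ is a retraction onto $\Lambda$. The uniform closure $G$ of $\{f^t|_\Lambda\}$ is a compact abelian group.*
2. *If (F) holds, there is a closed dictionary $\Phi_{\rm c}$ that is injective on $\Lambda$.*
3. *If, in addition, all $f^t$ are nonexpansive for $d$ and $m>2\dim d$, then $\Phi_{\rm c}$ can be chosen $d$-Lipschitz with $2\nu m$ components.*

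The proofs are in Appendix A. Lemma 2 is a general-position argument of Whitney–Mañé type; see [14]. Lemma 3(1) is classical and underlies [7]. Lemma 3(2) uses Mostow's theorem [13] and the retraction in the way that [3] treats flows.

Nonexpansiveness in a metric dominated by the Euclidean one can be tested on a single canonical object. In the manner of Kobayashi's pseudodistance, let
$$\delta(x,y)=\inf\sum_{i=1}^l|a_i-b_i|,$$
where the infimum is over all finite chains with $a_i,b_i\in\mathbb X$ and
$$x=f^{t_1}(a_1),\qquad f^{t_i}(b_i)=f^{t_{i+1}}(a_{i+1}),\qquad f^{t_l}(b_l)=y.$$
This is a pseudometric, $\delta(x,y)\le|x-y|$, and every $f^t$ is nonexpansive for it. By the triangle inequality along chains, it is the largest pseudometric with these two properties.

### 2.2 Koopman representation under inputs

Consider $\dot x=F(x,u)$ with $F:\mathbb R^n\times\mathbb U\to\mathbb R^n$ Lipschitz, as in [1]. Assume that $\mathbb X$ is forward invariant for all locally integrable $\mathbb U$-valued inputs. The drift $f_{\rm c}=F(\cdot,0)$ has a Lipschitz constant $\ell$ and a complete flow $f^t$.

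An *LPV Koopman form* consists of an injective continuous $\Phi:\mathbb X\to\mathbb R^N$, a matrix $A$ and a bounded matrix function $B$ with the following property. Along every trajectory in $\mathbb X$, the signal $z=\Phi(x)$ is locally absolutely continuous and
$$\dot z=Az+B(x,u)u\quad\text{almost everywhere.} \tag{3}$$

Injectivity excludes trivial dictionaries and makes $B$ a function of $(z,u)$. Boundedness lets the entries of $B$ serve as scheduling variables in a polytope. Without boundedness the factorization would be no restriction, since any $\mathcal B$ with $\mathcal B(x,0)=0$ equals $B(x,u)u$ for
$$B(x,u)=\mathcal B(x,u)u^\top/|u|^2\quad(u\ne0),\qquad B(x,0)=0. \tag{4}$$

**Theorem 1.** *The system has an LPV Koopman form with Lipschitz $\Phi$ if and only if $\delta$ is a metric and (F) holds. In that case, for every $a>\ell$, one can take $A=\operatorname{diag}(A_{\rm c},-aI_{2n+1})$ and $N=(2\nu+1)(2n+1)$.*

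**Proof.** Suppose that such a form exists. Taking $u=0$ shows that $\Phi$ is a closed dictionary, so (F) holds by Lemma 1. By (2), a positive multiple of the metric $d_\Phi$ is at most $|x-y|$, hence at most $\delta$. Thus $\delta$ is a metric.

Conversely, apply Lemma 3 with $d=\delta$ and $m=2n+1$. This gives a Lipschitz closed dictionary $\Phi_{\rm c}$, with matrix $A_{\rm c}$, that is injective on $\Lambda$.

To separate the other pairs, we use a backward integral familiar from nonlinear Luenberger observers [15]. For a bounded Lipschitz $v:\mathbb R^n\to\mathbb R$ that vanishes on $\mathbb X$, put
$$\phi_v(x)=\int_0^\infty e^{-at}v(f^{-t}(x))\,dt .$$
This function is Lipschitz, since $f^{-t}$ has Lipschitz constant $e^{\ell t}$. For $x\in\mathbb X$ and $\tau\ge0$, forward invariance gives
$$\phi_v(f^\tau(x))=e^{-a\tau}\phi_v(x). \tag{5}$$

Let $\mu_x$ be the image of $e^{-at}dt$ under $t\mapsto f^{-t}(x)$, restricted to $\mathbb R^n\setminus\mathbb X$. Then $\phi_v(x)=\int v\,d\mu_x$, and these integrals determine $\mu_x$. If $x\notin\Lambda$, its backward orbit leaves $\mathbb X$, so $\mu_x\neq0$.

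Take $x\ne y$ in $\mathbb X$, not both in $\Lambda$, so that $\mu_x$ and $\mu_y$ are not both zero. If the points lie on different orbits, the measures are mutually singular. Otherwise, after relabelling, $y=f^\tau(x)$ with $\tau>0$, and $\mu_y=e^{-a\tau}\mu_x$. In both cases $\mu_x\ne\mu_y$, so some $\phi_v$ separates the pair.

Apply Lemma 2 to the Lipschitz solutions of (5). It gives $\Psi:\mathbb X\to\mathbb R^{2n+1}$ separating all these pairs. Hence $\Phi=(\Phi_{\rm c},\Psi)$ is an injective Lipschitz closed dictionary.

Extend $\Phi$ to a Lipschitz map on $\mathbb R^n$. Since $f^h(x)=x+hf_{\rm c}(x)+o(h)$ as $h\downarrow0$, for $x\in\mathbb X$ we have
$$\Phi(x+hf_{\rm c}(x))=\Phi(x)+hA\Phi(x)+o(h).$$
Define
$$\mathcal B(x,u)=\lim_{h\downarrow0}\frac{\Phi(x+hF(x,u))-\Phi(x+hf_{\rm c}(x))}{h}$$
where the limit exists, and $\mathcal B(x,u)=0$ elsewhere. The Lipschitz bounds give $|\mathcal B(x,u)|\le\beta|u|$ for some $\beta$.

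Along a trajectory, $z=\Phi(x)$ is locally absolutely continuous. At almost every $t$, the derivative $\dot z_t$ exists and $\Phi(x_t+hF(x_t,u_t))=z_{t+h}+o(h)$. At such times the limit exists and equals $\dot z_t-Az_t$. Formula (4) now gives (3) with $\|B\|\le\beta$. ∎

## 3 Embedding of discrete-time systems

The proof above relies on a Lipschitz backward flow, which a map need not have. This section identifies the property that replaces it, and allows arbitrary continuous liftings.

### 3.1 Koopman representation of autonomous systems

Let $f:\mathbb X\to\mathbb X$ be continuous. For an integer $r\ge0$, a metric $d$ and $c\in(0,1]$, consider the condition
$$d(f(x),f(y))\ge c\,d(x,y)\qquad\text{for all }x,y\in f^r(\mathbb X). \tag{6}$$
The next lemma constructs the transient observables. It uses the idea of prescribing eigenfunctions on a nonrecurrent set, which appears for flows in [16].

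**Lemma 4.** *Suppose that $f$ is injective on $f^r(\mathbb X)$, and let $m>2\dim d$. There is a closed dictionary $\Phi_{\rm s}$, with $(r+1)m$ components and a Schur stable matrix, such that*
$$x\ne y,\ \ \Phi_{\rm s}(x)=\Phi_{\rm s}(y)\quad\Longrightarrow\quad f^r(x),\,f^r(y)\text{ are distinct points of }\Lambda. \tag{7}$$
*If $f$ is $d$-Lipschitz and (6) holds, then $\Phi_{\rm s}$ can be chosen $d$-Lipschitz.*

**Proof.** We refer to the two assertions as the continuous case and the Lipschitz case. Put $Y=f^r(\mathbb X)$ and $Y_0=Y\setminus f(Y)$. Since $\bigcap_i f^i(Y)=\Lambda$, every point of $Y\setminus\Lambda$ has the form $f^i(y_0)$ with $y_0\in Y_0$.

Embed $(\mathbb X,d)$ isometrically in $\ell_\infty$. Extend $(f|_Y)^{-1}:f(Y)\to Y$ to a continuous map $\sigma:\ell_\infty\to\ell_\infty$. In the Lipschitz case, choose $\sigma$ with Lipschitz constant $1/c$ (Appendix B). Fix $\lambda\in(0,1)$, with $\lambda<c$ in the Lipschitz case.

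Let $\mathcal F$ be the Banach space of bounded continuous, respectively bounded Lipschitz, real functions on $\ell_\infty$. Consider its closed subspace
$$\mathcal V=\{\phi\in\mathcal F:\ \phi(f(y))=\lambda\phi(y)\text{ for all }y\in Y\}.$$
Every $\phi\in\mathcal V$ vanishes on $\Lambda$, because $f(\Lambda)=\Lambda$ gives $\max_\Lambda|\phi|=\lambda\max_\Lambda|\phi|$.

*Step 1: prescribing eigenfunctions.* Let $Q\subseteq Y_0$ be compact and $v\in\mathcal F$. Choose a Lipschitz $\kappa:\ell_\infty\to[0,1]$ that is $0$ on $Q$ and $1$ on $f(Y)$. Set
$$\phi=\sum_{j\ge0}\lambda^j\Big(\prod_{i=0}^{j-1}\kappa\circ\sigma^i\Big)\,\big((1-\kappa)v\big)\circ\sigma^j .$$
The $j$th term is bounded by $\lambda^j\sup|v|$. In the Lipschitz case, its Lipschitz constant is $O((j+1)(\lambda/c)^j)$. The series therefore converges in $\mathcal F$, and
$$\phi=(1-\kappa)v+\lambda\kappa\cdot(\phi\circ\sigma).$$
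Evaluating this identity on $f(Y)$ and on $Q$, we obtain
$$\phi\in\mathcal V,\qquad \phi|_Q=v|_Q,\qquad \sup|\phi|\le\frac{\sup|v|}{1-\lambda}. \tag{8}$$

*Step 2: selecting $m$ eigenfunctions.* Choose a countable family of compact subsets covering $Y_0$, such that any two distinct points lie in disjoint members. Small closed balls of $Y$, with rational radii and centres in a countable dense subset of $Y_0$, will do.

For each member $Q$, each member $Q'$ disjoint from $Q$, and each $j\ge0$, consider the following conditions on $\Psi\in\mathcal V^m$:
$$0\notin\Psi(Q),\qquad 0\notin\Psi(Q)-\lambda^j\Psi(Q'). \tag{9}$$
Each defines an open set, by compactness.

To see that the second defines a dense set, start with any $\Psi$. We may assume that $\Psi$ is Lipschitz on $Q\cup Q'$. In the continuous case, this is arranged by approximating $\Psi$ uniformly there by a Lipschitz map, and extending the small correction by Tietze's theorem and (8). By (N), the set $\Psi(Q)-\lambda^j\Psi(Q')$ then has measure zero.

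By (8), some $\phi\in\mathcal V$ equals $1$ on $Q$ and $0$ on $Q'$. Then $\Psi-a\phi$ satisfies the second condition for almost every $a\in\mathbb R^m$, which proves density. The first condition is handled in the same way. By Baire's theorem, one $\Psi$ satisfies all conditions (9).

This $\Psi$ is nonzero on $Y_0$, hence on $Y\setminus\Lambda$, and it is zero on $\Lambda$. Suppose that $\Psi(f^i(x_0))=\Psi(f^j(y_0))$ with $x_0,y_0\in Y_0$ and $i\le j$. Then $\Psi(x_0)=\lambda^{j-i}\Psi(y_0)$. By (9), first $x_0=y_0$, and then $i=j$. Thus $\Psi$ separates any two distinct points of $Y$ that are not both in $\Lambda$.

*Step 3: separating trajectories that merge.* Lemma 2, applied to all $d$-Lipschitz functions, gives a $d$-Lipschitz injection $\iota:\mathbb X\to\mathbb R^m$. Extend it to a Lipschitz map on $\ell_\infty$, and put
$$h=\iota-\iota\circ\sigma\circ f,\qquad \Phi_{\rm s}=(\Psi\circ f^r,\ h,\ h\circ f,\ \dots,\ h\circ f^{r-1}).$$
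Since $h$ vanishes on $Y$, we have $h\circ f^r=0$. Hence $\Phi_{\rm s}$ is closed, and its matrix consists of $\lambda I_m$ and a nilpotent block shift. In the Lipschitz case, $\Phi_{\rm s}$ is $d$-Lipschitz.

Let $\Phi_{\rm s}(x)=\Phi_{\rm s}(y)$. If $f^r(x)=f^r(y)$, then the identity
$$\iota(f^i(x))=h(f^i(x))+\iota(\sigma(f^{i+1}(x)))$$
gives $f^i(x)=f^i(y)$ successively for $i=r-1,\dots,0$, so $x=y$. If $f^r(x)\ne f^r(y)$, Step 2 places both points in $\Lambda$. This proves (7). ∎

### 3.2 Koopman representation under inputs

Consider $x_{k+1}=F(x_k,u_k)$, where $F:\mathbb X\times\mathbb U\to\mathbb X$ is continuous, and let $f=F(\cdot,0)$. An *LPV lifting* consists of a continuous $\Phi:\mathbb X\to\mathbb R^N$, a matrix $A$ and a bounded matrix function $B$ such that
$$\Phi(F(x,u))=A\Phi(x)+B(x,u)u\qquad\text{on }\mathbb X\times\mathbb U. \tag{10}$$
It is an *LPV Koopman form* if $\Phi$ is injective.

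The inputs enter our criterion through the incremental inequality
$$d(F(x,u),f(y))\le\theta\,d(x,y)+L|u|\qquad(x,y\in\mathbb X,\ u\in\mathbb U), \tag{11}$$
where $\theta\in(0,1]$ and $L\ge0$. Taking $u=0$ shows that $f$ is then nonexpansive, so (E) holds.

**Theorem 2.** *Let $\mathbb X\subset\mathbb R^n$ be compact, let $0\in\mathbb U$, and let $F:\mathbb X\times\mathbb U\to\mathbb X$ be continuous.*

**(a)** *The exact lifted form (1) exists with a continuous injective $\Phi$ if and only if (E) and (F) hold and $f$ is injective on $f^r(\mathbb X)$ for some $r$.*

**(b)** *An LPV Koopman form exists if and only if some metric $d$ with $\dim d<\infty$ satisfies (11) and (6), for some $\theta,L,c,r$, and (F) holds. In that case, for any integer $m>2\dim d$, the lifting can be chosen $d$-Lipschitz with*
$$N=(2\nu+r+1)\,m.$$

**Proof.** Equation (1) holds for some $\mathcal B$ exactly when $\Phi$ is a closed dictionary, and then
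$$\mathcal B(x,u)=\Phi(F(x,u))-\Phi(f(x)). \tag{12}$$

*Necessity.* Let $\Phi$ be an injective closed dictionary. Lemma 1 gives (E) and (F). The set $\Phi(f^N(\mathbb X))$ lies in the range of $A^N$, on which $A$ is invertible. Hence, for some $c'>0$,
$$|\Phi(f(x))-\Phi(f(y))|\ge c'|\Phi(x)-\Phi(y)|\qquad(x,y\in f^N(\mathbb X)).$$
In particular, $f$ is injective on $f^N(\mathbb X)$, which proves necessity in (a).

For (b), take $d=d_\Phi$. By (2), this is a continuous metric with $\dim d\le N$, and the last inequality gives (6) with $r=N$. If $\|B\|\le\beta$, then
$$d(F(x,u),f(y))\le d(F(x,u),f(x))+d(f(x),f(y))\le M\beta|u|+d(x,y).$$
This is (11).

*Sufficiency.* For (a), take $\Phi_{\rm c}$ from Lemma 3(2). Take $\Phi_{\rm s}$ from the continuous case of Lemma 4, using the Euclidean metric. Then $\Phi=(\Phi_{\rm c},\Phi_{\rm s})$ is a closed dictionary.

Suppose that $\Phi(x)=\Phi(y)$ with $x\ne y$. By (7), $f^r(x)$ and $f^r(y)$ are distinct points of $\Lambda$. However,
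$$\Phi_{\rm c}(f^r(x))=A_{\rm c}^r\Phi_{\rm c}(x)=A_{\rm c}^r\Phi_{\rm c}(y)=\Phi_{\rm c}(f^r(y)),$$
which contradicts injectivity of $\Phi_{\rm c}$ on $\Lambda$. Thus $\Phi$ is injective.

For (b), use Lemma 3(3) and the Lipschitz case of Lemma 4 with the given metric. The same argument yields an injective $d$-Lipschitz closed dictionary of the stated size. By (12) and (11) with $y=x$,
$$|\mathcal B(x,u)|\le\operatorname{Lip}_d(\Phi)\,L|u|.$$
Formula (4) gives a bounded $B$. ∎

If $\Lambda$ is a single point, (F) is automatic and $\Phi_{\rm c}$ can be omitted. The resulting $A$ is then Schur stable.

Theorem 2(b) covers every system that is Lipschitz in $u$ and meets the hypotheses of [1, Theorem 2] with an injective dictionary. Indeed, a $C^1$ map on a compact convex set is Lipschitz, so (12) and (4) give a bounded $B$. Section 5 shows that it covers strictly more systems.

### 3.3 Control-affine or linear input case

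For many systems, the search for a metric reduces to the test used in CT.

**Corollary 1.** *Let $F(x,u)=f(x)+g(x)u$, with $f$ Lipschitz and $g$ continuous. Suppose that (6) holds for the Euclidean metric. Then an LPV Koopman form with Lipschitz $\Phi$ exists if and only if $\delta$ is a metric and (F) holds.*

*Suppose further that $f$ is bi-Lipschitz on $\mathbb X$, that $g$ is constant with full row rank, and that $\mathbb U$ is a neighbourhood of $0$. Then the same test decides whether any LPV Koopman form exists.*

**Proof.** Necessity in the first assertion follows as in Theorem 1. For sufficiency, apply Lemma 3(3) with $\delta$ and Lemma 4 with the Euclidean metric. As in Theorem 2, $(\Phi_{\rm c},\Phi_{\rm s})$ is an injective Lipschitz closed dictionary. Since $g$ is bounded, (12) and (4) give a bounded $B$.

For the second assertion, let $\Phi$ be the lifting of any LPV Koopman form. Sufficiently close points $y,y'\in f(\mathbb X)$ satisfy $y'=y+gu$ for some $u\in\mathbb U$ with $|u|=O(|y-y'|)$. By (10) and boundedness of $\Phi$, the map $\Phi$ is Lipschitz on $f(\mathbb X)$. Hence $\Phi\circ f$ is an injective Lipschitz closed dictionary, and the first assertion applies. ∎

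## 4 Approximation error of affine state recovery

The inverse of the lifting in Theorem 2 is generally nonlinear. Applications often use an affine read-out instead. We now allow a small error in that read-out while keeping the lifted dynamics exact. The error therefore does not accumulate in time.

**Theorem 3.** *Under the standing assumptions of Theorem 2, the following are equivalent.*

1. *For every $\varepsilon>0$, there are an LPV lifting, a matrix $C$ and a vector $x^\circ$ with $|x-C\Phi(x)-x^\circ|\le\varepsilon$ on $\mathbb X$.*
2. *Some metric $d$ satisfies (11).*

*Given $d,\theta,L$ as in (11), the lifting in statement 1 can be chosen together with a norm $\|\cdot\|_*$ such that, for all arguments,*
$$\|Az\|_*\le\theta\|z\|_*,\qquad \|B(x,u)v\|_*\le L|v|,$$
$$d(x,y)-\varepsilon\le\|\Phi(x)-\Phi(y)\|_*\le d(x,y).$$
*If the conditions of Theorem 2(b) hold with this $d$, the lifting can also be chosen injective.*

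**Proof.** Assume statement 1, and let $\Phi_l$ correspond to $\varepsilon=1/l$. As in the proof of Theorem 2, the continuous pseudometric $d_l=d_{\Phi_l}$ satisfies (11) with $\theta=1$ and some $L_l$. Moreover, $d_l(x,y)=0$ implies $|x-y|\le2/l$. Therefore
$$d=\sum_{l\ge1}\frac{2^{-l}d_l}{1+L_l+\max d_l}$$
is a continuous metric satisfying (11).

Now assume statement 2. Call a function $\phi$ *finite* if its iterates $\phi\circ f^j$ span a finite-dimensional space. We claim that, for every $\eta>0$, each real 1-Lipschitz function $\phi$ on $(\mathbb X,d)$ is uniformly within $\eta$ of a finite 1-Lipschitz function.

Take $P$ and $G$ from Lemma 3(1). The map $P$ and all elements of $G$ are nonexpansive, being limits of iterates. Choose a continuous probability density on $G$, with respect to Haar measure, supported where $\max_{x\in\Lambda}d(gx,x)<\eta/2$.

Approximate the square root of this density uniformly by a real finite combination of characters, then square and normalize. This gives a probability density $w$ that is a finite combination of characters. If the approximation is close enough, the function
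$$\psi(x)=\int_Gw(g)\,\phi(gP(x))\,dg$$
satisfies $|\psi-\phi|<\eta$ on $\Lambda$.

The function $\psi$ is 1-Lipschitz. Since $P$ commutes with $f$, composition with $f^j$ replaces $w$ by a translate. These translates span a finite-dimensional space, so $\psi$ is finite. Now put
$$\tilde\phi=\max\{\phi-\eta,\ \min\{\psi,\ \phi+\eta\}\}.$$
This function is 1-Lipschitz, lies within $\eta$ of $\phi$, and equals $\psi$ near $\Lambda$. Hence $\tilde\phi\circ f^j=\psi\circ f^j$ for all large $j$, so $\tilde\phi$ is finite. The claim follows.

Apply the claim with $\eta=\varepsilon/4$ to the functions $\phi_i=d(\cdot,y_i)$, where the $y_i$ form a finite $\eta$-net. Then
$$\max_i|\tilde\phi_i(x)-\tilde\phi_i(y)|\ge d(x,y)-\varepsilon. \tag{13}$$
Lipschitz functions are uniformly dense in $C(\mathbb X)$. The claim therefore also approximates each state coordinate, within $\varepsilon/\sqrt n$, by a multiple of a finite 1-Lipschitz function.

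Stack all these finite functions and sufficiently many of their iterates. This gives a closed dictionary $\Phi$ with 1-Lipschitz components and the required read-out. If Theorem 2(b) applies, append its injective dictionary, scaled to have 1-Lipschitz components.

If $\theta<1$, then $f$ has a fixed point $x^*$, and we replace $\Phi$ by $\Phi-\Phi(x^*)$. Since $A\Phi(x^*)=\Phi(x^*)$, this keeps $A$ and $C$ and changes only $x^\circ$.

On the span of $\Phi(\mathbb X)$, define
$$\|z\|_*=\sup_{j\ge0}\theta^{-j}|A^jz|_\infty .$$
We have $|A^j(\Phi(x)-\Phi(y))|_\infty\le d(f^j(x),f^j(y))\le\theta^jd(x,y)$, so $\|\Phi(x)-\Phi(y)\|_*\le d(x,y)$. The supremum is finite on the span: use $y=x^*$ if $\theta<1$, and boundedness of $\Phi$ if $\theta=1$. Take this span as the lifted state space.

The bound on $A$ follows from the definition of the norm, and the lower bound on distances follows from (13). Finally, (12) and (11) give $\|\mathcal B(x,u)\|_*\le L|u|$. Formula (4) gives the bound on $B$. ∎

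For $\theta<1$, inequality (11) bounds the distance between the forced and unforced trajectories from one initial state by $L\|u\|_{\ell_\infty}/(1-\theta)$. The lifted model gives the same bound in $\|\cdot\|_*$, even if its input matrix switches arbitrarily within the range of $B$. The LPV embedding thus adds no conservatism to this estimate.

## 5 Examples

### 5.1 Continuous-time case

*Monotone drifts.* In the setting of Section 2.2, suppose that
$$(f_{\rm c}(x)-f_{\rm c}(y))^\top(x-y)\le0\qquad\text{on }\mathbb X.$$
This includes gradient flows of convex functions and saddle flows of convex-concave functions. The flow is nonexpansive, so $\delta$ is the Euclidean metric and $G$ consists of Euclidean isometries of $\Lambda$.

These isometries extend uniquely to affine isometries of the affine hull of $\Lambda$. They fix the centre $\bar x$ of the smallest ball containing $\Lambda$. We can therefore use $\Phi_{\rm c}=P-\bar x$ in the proof of Theorem 1. Every such system has an LPV Koopman form of dimension $3n+1$, with no assumption of hyperbolicity or isolated equilibria.

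*A smooth drift that needs a nonsmooth lifting.* Let $q(s)=e^{-1/s^2}$ with $q(0)=0$, and let
$$f_{\rm c}(x)=q(x_2)\,(|x_2|,\,-x_2),\qquad \mathbb X=\{x:\ x_1\ge0,\ x_1+|x_2|\le1\}.$$
This vector field is $C^\infty$ and Lipschitz. The map
$$\Phi(x)=\Big(x_1+|x_2|,\ \operatorname{sgn}(x_2)\exp\Big(-\int_{|x_2|}^1\frac{ds}{s\,q(s)}\Big)\Big)$$
is an injective Lipschitz closed dictionary with $A=\operatorname{diag}(0,-1)$. So an LPV Koopman form exists for any Lipschitz input term that preserves $\mathbb X$.

Now let $\Psi$ be any $C^1$ closed dictionary. The function $\Psi(x_1+|x_2|,0)=\lim_{t\to\infty}\Psi(f^t(x))$ is a linear image of $\Psi(x)$, hence is $C^1$. This forces $\partial_1\Psi(x_1,0)=0$ for $0<x_1<1$. No injective dictionary therefore meets the hypotheses of [1, Theorem 1].

### 5.2 Discrete-time case

*The input channel matters.* On $\mathbb X=[-\frac12,\frac12]$, with $\mathbb U=[-\frac14,\frac14]$, compare
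$$F_1(x,u)=x^2+u,\qquad F_2(x,u)=x^2(1+u).$$
Their common drift has the injective closed dictionary
$$\Phi(x)=\Big(\frac1{\log(1/|x|)},\ \min\{x,0\}\Big),\qquad \Phi(0)=0,\qquad A=\operatorname{diag}(\tfrac12,0).$$

For $F_2$ and $x\neq0$, put $a=2\log(1/|x|)\ge\log4$. Then
$$|\mathcal B(x,u)|=\frac{|\log(1+u)|}{a\,(a-\log(1+u))}\le|u|,$$
and $\mathcal B(0,u)=0$. Hence $F_2$ has an LPV Koopman form.

For $F_1$, inequality (11) gives $d(u,0)\le L|u|$. Together with (6), this would give
$$c^jd(x,0)\le L|x|^{2^j}\qquad(j\ge1)$$
for a nonzero $x\in f^r(\mathbb X)$, which is impossible. So $F_1$ has no LPV Koopman form in any dimension. It does satisfy (11) in the Euclidean metric, so (6) cannot be weakened to injectivity in Theorem 2(b).

An injective $C^1$ closed dictionary for this drift would give an LPV Koopman form for $F_1$, so none exists. Thus $F_2$ is a polynomial control-affine system on convex sets whose Koopman form cannot be obtained from [1, Theorem 2].

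*Merging and frequencies are separate obstructions.* The map $f(z)=z^2$ on the complex disc $|z|\le\frac12$ satisfies (E) and (F). It is not injective on any $f^r(\mathbb X)$, so it has no injective closed dictionary.

Next, let $\mathbb X$ consist of $0$ and the circles $|z|=2^{-l}$, $l\ge1$. Let $f(0)=0$, and let $f(z)=e^{il}z$ on the $l$th circle. All positive and negative iterates are 3-Lipschitz. Hence $d(x,y)=\sup_{j\in\mathbb Z}|f^j(x)-f^j(y)|$ has finite box dimension and satisfies (6) and (11) for $F(x,u)=f(x)$. The frequency groups $l\mathbb Z$ modulo $2\pi$ are all different, so (F) fails and no injective closed dictionary exists.

Theorem 3 still applies to $F_1$, and to both of these maps with $F(x,u)=f(x)$.

## 6 Conclusion

On compact forward invariant sets, we have characterized the DT systems that admit the Koopman form of [1] with a continuous injective lifting, with and without the requirement of a bounded input matrix. For Lipschitz CT systems, we have given the corresponding criterion for Lipschitz liftings. In DT, the incremental inequality (11) alone characterizes exact LPV dynamics with arbitrarily accurate affine state recovery.

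The examples show that differentiability of the lifting cannot be required in general. The observables are selected by a category argument, so the proofs do not give a numerical procedure. We do not claim that the dimension bounds are minimal, and we have not determined whether finite box dimension can be omitted from Theorem 2(b).

## Appendix A. Proofs of Lemmas 1–3

**Proof of Lemma 1.** Restrict $A$ to the span of $\Phi(\mathbb X)$, which is invariant. Since $A_t\Phi(\mathbb X)\subseteq\Phi(\mathbb X)$, we have $M=\sup_t\|A_t\|<\infty$. This gives (2). Nonexpansiveness follows from the definition of $d_\Phi$.

Let $\Phi$ be injective. Then $f^t=\Phi^{-1}\circ A_t\circ\Phi$, and $\Phi^{-1}$ is uniformly continuous on $\Phi(\mathbb X)$. Thus (E) holds.

Since $A_t$ is bounded, the complexified span splits into finitely many eigenspaces on which $A_t=e^{i\omega t}I$, and a subspace on which $A_t\to0$. For $x\in\Lambda$, we have $\Phi(x)\in A_t\Phi(\mathbb X)$ for all $t$, so its decaying component is zero. Consequently,
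$$\Phi(f^t(x))=\sum_\omega e^{i\omega t}\Phi_\omega(x),$$
where the spectral components $\Phi_\omega$ are vectors of eigenfunctions.

Let $\Gamma$ be the group generated by those $\omega$ with $\Phi_\omega(x)\ne0$. Then $\Gamma\subseteq\Gamma_x$. For a polynomial $p$, the signal $p(\Phi(f^t(x)))$ is a finite sum of exponentials with frequencies in $\Gamma$. Hence $\Pi_\omega(p\circ\Phi)(x)=0$ for $\omega\notin\Gamma$.

The functions $p\circ\Phi$ are dense by the Stone–Weierstrass theorem, so $\Gamma_x=\Gamma$. Each $\Gamma_x$ is thus generated by a subset of one finite set, which proves (F). ∎

**Proof of Lemma 2.** The separated pairs form the union of the open sets $\{(x,y):|v(x)-v(y)|>1\}$, $v\in\mathcal V$. Countably many of these sets suffice. Hence countably many compact sets
$$Q_v=\{(x,y):|v(x)-v(y)|\ge1\}$$
cover all separated pairs.

The maps $\Psi\in\mathcal V^m$ that separate every pair in $Q_v$ form an open set. This set is also dense. Indeed, $\Psi-av$ fails to belong to it only if the vector $a$ lies in the image of
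$$Q_v\ni(x,y)\longmapsto\frac{\Psi(x)-\Psi(y)}{v(x)-v(y)}.$$
This map is Lipschitz, so its image has measure zero by (N). Baire's theorem completes the proof. ∎

**Proof of Lemma 3.** (1) By the Arzelà–Ascoli theorem, the uniform closure of $\{f^t\}$ is a compact commutative semigroup with jointly continuous composition. Each of its elements maps $\Lambda$ onto $\Lambda$.

Choose $t_i$ with $t_{i+1}-t_i\to\infty$ and $f^{t_i}\to g$. Let $P$ be a limit point of $f^{t_{i+1}-t_i}$. Then $P(\mathbb X)\subseteq\Lambda$ and $P\circ g=g$, so $P$ is the identity on $\Lambda$.

Along the same subsequence, a limit point of $f^{t_{i+1}-t_i-t}$ inverts $f^t$ on $\Lambda$. By compactness, limits of invertible elements of $G$ are invertible, and inversion is continuous. So $G$ is a compact abelian group.

(2) Each character $\chi$ of $G$ satisfies $\chi(f^t|_\Lambda)=e^{i\omega t}$ for a unique frequency $\omega$. By density, $\omega$ determines $\chi$, and we identify the two. Let $G_x$ be the stabilizer of $x\in\Lambda$. We claim that $\Gamma_x$ is the group of characters that are trivial on $G_x$.

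If $\phi$ is an eigenfunction of frequency $\omega$ with $\phi(x)\ne0$, then $g\mapsto\phi(gx)/\phi(x)$ is such a character, by continuity, and its frequency is $\omega$. Conversely, let $\chi$ be trivial on $G_x$, with frequency $\omega$. Then $gx\mapsto\chi(g)$ is well defined and continuous on $Gx$. Any continuous extension $\phi$ to $\mathbb X$ has $\Pi_\omega\phi(x)=1$. This proves the claim.

Characters separate the points of $G/G_x$, so $G_x$ is the common kernel of $\Gamma_x$. By (F), there are only finitely many stabilizers. An element in the common kernel of $\Omega$ fixes every $x\in\Lambda$, and hence is the identity. Thus $\Omega$ embeds $G$ as a closed subgroup of a torus, and $G$ is a Lie group.

Mostow's theorem gives a continuous injection $\psi$ of $\Lambda$ and a continuous matrix representation $R$ with $\psi(gx)=R(g)\psi(x)$. The matrices $R(f^t|_\Lambda)$ form a continuous semigroup, so they have the form $A_t$. Since $P$ commutes with every $f^t$, the map $\Phi_{\rm c}=\psi\circ P$ is the required dictionary.

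(3) Nonexpansiveness implies that $\Pi_\omega$ preserves $d$-Lipschitz functions. We show that Lipschitz eigenfunctions with frequencies in $\Omega$ separate any distinct $x,y\in\Lambda$.

If $y\notin Gx$, the compact orbits $Gx$ and $Gy$ are disjoint. The function $\Pi_0\,d(\cdot,Gx)$ is then zero at $x$ and positive at $y$.

If $y=gx$, then $g\notin G_x$. Hence some $\omega\in\Omega\cap\Gamma_x$ has a character $\chi$ with $\chi(g)\ne1$. By density of Lipschitz functions, there is a Lipschitz $\phi$ with $\Pi_\omega\phi(x)\ne0$. Then
$$\Pi_\omega\phi(y)=\chi(g)\,\Pi_\omega\phi(x)\ne\Pi_\omega\phi(x).$$

Apply Lemma 2 to the space of Lipschitz eigenfunctions of each frequency in $\Omega$. The real and imaginary parts of the selected functions form a closed dictionary with $2\nu m$ components that is injective on $\Lambda$. ∎

## Appendix B. Standard results

**Mean ergodic theorem** [17]. Consider the powers of a contraction, or a strongly continuous contraction semigroup, on a Banach space. If all orbits are relatively compact, the time averages converge strongly to a projection onto the fixed vectors. We apply this to $\phi\mapsto e^{-i\omega t}\phi\circ f^t$ on $C(\mathbb X,\mathbb C)$, where (E) gives relative compactness.

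**Mostow's theorem** [13]. Let a compact Lie group act continuously on a separable metric space of finite covering dimension, with finitely many conjugacy classes of stabilizers. Then the space embeds equivariantly in a finite-dimensional orthogonal representation.

**Extension theorems.** A continuous map from a closed subset of a metric space into a normed space extends continuously to the whole space [18]. A real Lipschitz function on a subset of a metric space extends with the same constant [19]. Applied coordinatewise, the latter result also holds for maps into $\ell_\infty$.
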